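\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\1{\mathbf 1}
\def\Hf{\mathbf H_f}
\def\Hs{\mathbf H_{\mathrm{Steps}}}
\def\He{\mathbf H_\sigma^{\mathrm{ell}}}
\def\Hi{\mathbf H_\sigma^{\mathrm{iso}}}
\newcommand{\Hm}[1]{\mathbf H_{\max}^{#1}}

\title{Can a stochastic adaptive algorithm converge to a local maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the Adagrad/Rmsprop recursion of Gadat and Gavra, or plain stochastic gradient descent, can converge to a local maximum at which the Hessian vanishes. The step-size is $n^{-\beta}$ with $1/2<\beta\le1$, the mini-batch size is $n^{2s}$, and the noise excites every direction. For objectives of smoothness $k\in[2,4]$, we prove that every local maximum is almost surely avoided when $(1-2/k)(\beta+2s)\ge1-\beta$. This lower bound on the mini-batch size is exact: when it fails, any anisotropic additive Gaussian noise drives the algorithm, with positive probability, to a strict local maximum of a suitable objective. With an isotropic additive noise no condition is needed, as a consequence of the second law of thermodynamics.
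\end{abstract}

\section{Introduction}
\subsection{Local traps in stochastic optimization}

Stochastic gradient methods minimize a non-convex function $f:\R^d\to\R$ from unbiased noisy evaluations of $\nabla f$. With decreasing step-sizes they approach the critical points of $f$, and one then wants to exclude the critical points that are not minimizers. Local maxima would seem to be the easiest ones to exclude.

Most of the theory concerns \emph{linearly unstable} points, where $D^2f$ has a negative eigenvalue. It goes back to \cite{Pem,BD,Ben}. We refer to \cite{MHKC} for stochastic gradient descent (SGD) and to \cite{BBHS} for adaptive methods with momentum. The recent works \cite{MB,QMMZ} treat non-autonomous iterations and dispense with noise excitation, but still require linear instability.

For degenerate points, the closest results we know are those of Tarr\`es \cite{Tar} in dimension one and of Raimond and Tarr\`es \cite[Theorem 2.2.1]{RT}. They exclude a point $\theta^\star$ when the drift points away from it, which for SGD means $\langle\theta-\theta^\star,\nabla f(\theta)\rangle\le0$ near $\theta^\star$, for some scalar product. This may fail even at the strict global maximum of a polynomial.\footnote{Take $f=-u^4-x^{14}$ with $u=y-x^2-x^3$. For $B$ positive definite, the restriction of $\langle B\theta,\nabla u\rangle$ to $\{u=0\}$ is a polynomial $\pi(x)$ vanishing to order at most $3$. At the points where $u=-c\pi(x)$, with $c>0$ and then $x\neq0$ small, one has $\langle B\theta,\nabla f\rangle>0$.}
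In the opposite direction, \cite{ZLSU,CKYG} give examples of convergence to local maxima. They use a constant step-size and a noise that vanishes at the maximum.

Our starting point is the work of Gadat and Gavra \cite{GG} on Adagrad and Rmsprop with mini-batches. Their Theorem 3 (in the arXiv version) concludes that the algorithm does not converge to a local maximum, provided that the mini-batches do not grow too fast. The discussion and the proof concern hyperbolic points, whereas the statement makes no assumption on the Hessian. This suggests a question which, to our knowledge, has not been studied even for SGD: \emph{are all local maxima avoided, and what is the role of the mini-batch size?} We show that the answer can be negative, and that the danger comes from mini-batches that are too \emph{small}.

\section{Adaptive algorithms and main results}
\subsection{Definition of the methods}

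Starting from a deterministic $(\theta_0,w_0)\in\R^d\times\R_+^d$, we consider the recursion of \cite{GG}:
\begin{equation}\label{algo}
\begin{cases}
\theta_{n+1}=\theta_n-\gamma_{n+1}P_ng_{n+1},\\
w_{n+1}=w_n+\gamma_{n+1}(p_ng_{n+1}^{\odot2}-q_nw_n),
\end{cases}
\qquad g_{n+1}=\nabla f(\theta_n)+\sigma_{n+1}\zeta_{n+1}.
\end{equation}
Here $g^{\odot2}$ is the coordinatewise square, $\varepsilon>0$, and $P_n$ is the diagonal matrix with entries $(w_n^i+\varepsilon)^{-1/2}$. The mini-batch size is proportional to $\sigma_n^{-2}$. SGD is the case $p_n=0$, $w_0=0$, $\varepsilon=1$.

\subsection{Link with the Langevin diffusion}

We introduce
$$
h_n=\frac{\gamma_{n+1}}{\sqrt\varepsilon},\qquad t_n=\sum_{j<n}h_j,\qquad T_n=\frac{h_n\sigma_{n+1}^2}{2},\qquad \rho_n=\sqrt n\,\gamma_n\sigma_n .
$$
If $w_n$ is replaced by $0$ and the noise is standard Gaussian, \eqref{algo} becomes the Euler scheme of
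\begin{equation}\label{sde}
dX_t=-\nabla f(X_t)\,dt+\sqrt{2T_n}\,dB_t,\qquad t\in[t_n,t_{n+1}),\qquad X_0=\theta_0 .
\end{equation}
We therefore call $T_n$ the temperature. The number $\rho_n$ is the order of the total displacement caused by the noise after iteration $n$.

\subsection{Assumptions and notations}

The sequence $(\zeta_n)$ is adapted to a filtration $(\F_n)$, and $|\cdot|$ is the Euclidean or operator norm. The symbols $\lesssim$ and $\asymp$ hide deterministic constants that do not depend on $n$.

\paragraph{Assumptions on the noise.}
\begin{itemize}
\item \underline{Assumption $\He$.} There are constants $c,C>0$ such that, for all $n$,
$$
\E[\zeta_{n+1}|\F_n]=0,\qquad \E[\zeta_{n+1}\zeta_{n+1}^\top|\F_n]\succeq cI,\qquad \E[|\zeta_{n+1}|^4|\F_n]\le C .
$$
\item \underline{Assumption $\Hi$.} The $\zeta_n$ are independent and centered, have covariance $I$, and satisfy $\sup_n\E e^{c|\zeta_n|}<\infty$ for some $c>0$. In this case $(\F_n)$ is their natural filtration.
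\end{itemize}
The second assumption covers normalized mini-batch averages of an additive isotropic noise with exponential moments. The noise may be discrete.

\paragraph{Assumptions on $f$.}
For $k\ge2$, let $i$ be the largest integer strictly smaller than $k$. We write $f\in\mathcal H^k$ if $D^if$ exists and is locally $(k-i)$-H\"older. For integer $k$, $C^k\subset\mathcal H^k$.
\begin{itemize}
\item \underline{Assumption $\Hf$.} The gradient of $f$ is $L$-Lipschitz.
\item \underline{Assumption $\Hm a$, for $a\in[0,1)$.} The point $\theta^\star$ is a local maximum of $f$, not necessarily strict. If $a>0$, we also require that $f$ is $C^2$ near $\theta^\star$ and satisfies there
$$
D^2f(x)\preceq C\,(f(\theta^\star)-f(x))^a\,I .
$$
\end{itemize}

\paragraph{Assumption on the step-size sequences $\Hs$.}
We take $\gamma_n=\gamma_1n^{-\beta}$ and $\sigma_n=\sigma_1n^{-s}$, with $\gamma_1,\sigma_1>0$, $1/2<\beta\le1$ and $s\ge0$. We assume that $0\le\gamma_{n+1}q_n<1$, that $q_n\to q_\infty>0$, and that $0\le p_n\lesssim n^{-r}$, where $r\ge0$ and $\beta+r+2s>1$.

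The last inequality gives the condition $\sum\gamma_{n+1}p_n\sigma_{n+1}^2<\infty$ of \cite{GG}. We will often use that
$$
\rho_n^2\asymp n\gamma_nT_n\asymp\sum_{j\ge n}\gamma_jT_j .
$$

\subsection{Main results}

\paragraph{Almost sure avoidance with a general noise}
\begin{theorem}\label{th1}
Assume $\Hf$, $\Hs$, $\He$ and $\Hm a$. If $a(\beta+2s)\ge1-\beta$, then $\P(\theta_n\to\theta^\star)=0$.

Moreover, if $f\in\mathcal H^k$ with $2\le k\le4$, then every local maximum satisfies $\Hm{1-2/k}$.
\end{theorem}

Thus a Lipschitz gradient is enough when $\beta=1$. For a $C^4$ function, any $\beta\ge2/3$ works without mini-batches, and a smaller $\beta$ works with mini-batches of size $n^{2-3\beta}$ or more. The upper bound $s\le(1-\beta)/2$ of \cite{GG} is not needed for local maxima.

\paragraph{Convergence towards a local maximum}
\begin{theorem}\label{th2}
Assume $\Hs$. Let the $\zeta_n$ be i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and is not a multiple of $I$. Let $k\ge2$ satisfy
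$$
(1-2/k)(\beta+2s)<1-\beta .
$$
Then there is $f\in\mathcal H^k\cap C^2$ satisfying $\Hf$, with a strict local maximum at $0$ satisfying $\Hm{1-2/k}$, such that $\P(\theta_n\to0)>0$ for every initialization.
\end{theorem}

The condition of Theorem \ref{th1} is therefore exact for each $a\in[0,1)$. The function $f$ can be chosen to satisfy all the assumptions of \cite{GG} (Remark \ref{rem}). The case $k=2$ then shows that their Theorem 3 does not extend to degenerate maxima, for any of its admissible parameters.

Here is a heuristic reading of the threshold. Within distance $\rho_n$ of a flat point, a function of smoothness $k$ can have ripples of height about $\rho_n^k$. The condition of Theorem \ref{th1} says that $\rho_n^k\lesssim T_n$. When it fails, there is room for many ripples of height $T_n$, which can turn an anisotropic noise into an uphill motion.

\paragraph{Almost sure avoidance with an isotropic noise}
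\begin{theorem}\label{th3}
Assume $\Hf$, $\Hi$ and $\Hs$ with $\beta<1$. Let $\mathcal K$ be a compact set of Lebesgue measure zero. Then the event
$$
\mathcal E=\big\{\mathrm{dist}(\theta_n,\mathcal K)\to0,\ \ f(\theta_n)\text{ has a limit }f_\infty,\ \ f(\theta_n)\le f_\infty\text{ for all large }n\big\}
$$
has probability zero. In particular, if $\mathcal M$ is a Lebesgue-null Borel set of local maxima, then almost surely $(\theta_n)$ does not converge to a point of $\mathcal M$.
\end{theorem}

Strict local maxima form a countable set, so the three theorems give the following characterization.

\begin{corollary}
Assume $\Hs$, let $2\le k\le4$, and let the $\zeta_n$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The following are equivalent.
\begin{itemize}
\item[$i)$] For every $f\in\mathcal H^k$ satisfying $\Hf$, almost surely $(\theta_n)$ does not converge to a strict local maximum.
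\item[$ii)$] Either $\Sigma$ is a multiple of $I$, or $(1-2/k)(\beta+2s)\ge1-\beta$.
\end{itemize}
\end{corollary}

Without mini-batches, the critical exponents for $k=2,3,4$ are $\beta=1,\ 3/4,\ 2/3$. For $k>4$ and an anisotropic noise we do not determine the threshold: the condition $3\beta+2s\ge2$ is sufficient, and $(1-2/k)(\beta+2s)\ge1-\beta$ is necessary.

\subsection{Organization of the paper}

Theorem \ref{th1} is proved in Section \ref{s3}. As in \cite{Pem,Tar,RT}, we bound the conditional probability of being trapped. The new point is that a trapped trajectory has so little gradient energy that its drift is no larger than its noise.

Theorem \ref{th2} is proved in Section \ref{s4}. The mechanism is that of Brownian ratchets and two-temperature engines \cite{Rei,FR}, and the Lyapunov function is built from the correctors of periodic homogenization \cite{BLP}.

Theorem \ref{th3} is proved in Section \ref{s5}. It combines a form of Jarzynski's identity \cite{Jar}, a Girsanov comparison in the spirit of \cite{Dal}, and the strong approximation of \cite{Zai}. The second law has recently been applied to Langevin training for a different purpose in \cite{TGHSS}.

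\section{Almost sure avoidance with a general noise}\label{s3}
\subsection{Preliminary computations}

When a local maximum is given, we place it at $0$ and write $F=f(0)-f$ and $F_n=F(\theta_n)$. The first point below is a variant of Glaeser's inequality \cite{Gla}, and proves the last sentence of Theorem \ref{th1}.

\begin{lemma}\label{loc}
Assume $\Hf$, and let $0$ be a local maximum.
\begin{itemize}
\item[$i)$] If $f\in\mathcal H^k$ with $2\le k\le4$, then $\Hm{1-2/k}$ holds.
\item[$ii)$] Under $\Hm a$, there is $R>0$ such that, for $|x|\le R$ and $z\in\R^d$, we have $F(x)\ge0$ and
\begin{align}
F(x+z)&\ge F(x)+\langle\nabla F(x),z\rangle-C\big(F(x)^a|z|^2+|z|^{2+2a}\big),\label{taylor}\\
\langle x,\nabla F(x)\rangle&\ge-C|x|^{2/(1-a)}.\label{radial}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
\underline{$\bullet$ Proof of $i)$.} We may assume $k>2$. For small $x$ and $z$, the odd terms of the Taylor expansion cancel:
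$$
0\le F(x+z)+F(x-z)\le2F(x)+\langle z,D^2F(x)z\rangle+C|z|^k .
$$
Take $|z|=F(x)^{1/k}$, or let $z\to0$ if $F(x)=0$.

\underline{$\bullet$ Proof of $ii)$.} For $a=0$, both inequalities follow from $\Hf$. Let $a>0$, and choose $R$ such that $F\ge0$ and the Hessian bound hold on the ball of radius $2R$. Evaluating $F$ at $x-\nabla F(x)/L$, which lies in this ball, gives $|\nabla F(x)|^2\le2LF(x)$. Hence $F\lesssim F(x)+|z|^2$ on the segment $[x,x+z]$, and \eqref{taylor} follows for $|z|\le R$. For $|z|>R$ it follows from $\Hf$.

For \eqref{radial}, set $\varphi(t)=F(tx)$ and suppose that $\varphi'(1)<0$. The maximum $\mu>0$ of $\varphi$ on $[0,1]$ is attained at an interior point $t_0$, and $\varphi''\ge-C|x|^2\mu^a$ on $[0,1]$. Expanding at $t_0$, we get $0=\varphi(0)\ge\mu-C|x|^2\mu^a$, so $\mu\lesssim|x|^{2/(1-a)}$. We conclude with $\varphi'(1)\ge-C|x|^2\mu^a$.
\end{proof}

We now define
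$$
e_n=\gamma_{n+1}\langle\nabla f(\theta_n),P_n\nabla f(\theta_n)\rangle,\qquad
m_{n+1}=\gamma_{n+1}\sigma_{n+1}\langle P_n\nabla f(\theta_n),\zeta_{n+1}\rangle,
$$
$$
W_n=\sup_{l\ge n}\Big(-\sum_{j=n}^{l-1}\big(m_{j+1}+\tfrac14e_j\big)\Big).
$$

\begin{proposition}\label{energy}
Assume $\Hf$, $\Hs$ and $\He$.
\begin{itemize}
\item[$i)$] For a stopping time $\tau\ge n$ and $x>0$, one has $\P(W_\tau\ge x|\F_\tau)\lesssim T_n/x$ on $\{\tau<\infty\}$.
\item[$ii)$] There is a deterministic $N_0$ such that, for $l\ge n\ge N_0$,
\begin{equation}\label{key}
\frac14\sum_{j=n}^{l-1}e_j\le f(\theta_n)-f(\theta_l)+W_n+\sum_{j=n}^{l-1}v_{j+1},
\end{equation}
where $v_j=C\gamma_j^2\sigma_j^2|\zeta_j|^2$.
\item[$iii)$] Under $\Hm a$, \eqref{key} also holds with nonnegative adapted $v_j$ such that
$$
\E[v_{j+1}|\F_j]\lesssim\gamma_jT_j(F_j+T_j)^a\quad\text{on }\{|\theta_j|\le R\}.
$$
\end{itemize}
\end{proposition}

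\begin{proof}
The Dubins--Savage inequality \cite{DS} states that a square integrable martingale $M$ started at $0$ satisfies
$$
\P\big(\exists l:\ M_l\ge x+\lambda\langle M\rangle_l\big)\le(1+\lambda x)^{-1}\qquad(x,\lambda>0).
$$
Since $|P_j|\le\varepsilon^{-1/2}$, we have $\E[m_{j+1}^2|\F_j]\le CT_ne_j$ for $j\ge n$. Taking $\lambda=1/(4CT_n)$ gives $i)$.

Split $z=\theta_{j+1}-\theta_j$ into its drift $z'$ and its noise $z''$. Then
$$
-\langle\nabla f(\theta_j),z\rangle=e_j+m_{j+1},\qquad |z'|^2\lesssim\gamma_je_j,\qquad |z''|\lesssim\gamma_j\sigma_j|\zeta_{j+1}| .
$$
For large $j$, $\Hf$ gives $f(\theta_j)-f(\theta_{j+1})\ge\frac12e_j+m_{j+1}-C|z''|^2$, and summing proves $ii)$. If $|\theta_j|\le R$, then $z'$ and $F_j$ are bounded. By \eqref{taylor}, we may then replace $|z''|^2$ by $F_j^a|z''|^2+|z''|^{2+2a}$. This proves $iii)$, because $2+2a\le4$.
\end{proof}

Finally, \eqref{algo} implies
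\begin{equation}\label{w}
|w_{n+1}|\le(1-\gamma_{n+1}q_n)|w_n|+2\gamma_{n+1}p_n|\nabla f(\theta_n)|^2+2\gamma_{n+1}p_n\sigma_{n+1}^2|\zeta_{n+1}|^2 .
\end{equation}
The last term is almost surely summable. Hence, almost surely, $(w_n)$ is bounded if $(\nabla f(\theta_n))$ is bounded, and $w_n\to0$ if $\nabla f(\theta_n)\to0$.

\subsection{Proof of Theorem \ref{th1}}

The condition $a(\beta+2s)\ge1-\beta$ means that
\begin{equation}\label{cond}
n\gamma_nT_n^a\lesssim1,\qquad\text{or equivalently}\qquad\rho_n^2\lesssim T_n^{1-a}.
\end{equation}
We use the variables $v_j$ of Proposition \ref{energy} $iii)$. We also use L\'evy's zero-one law: for $\Gamma\in\F_\infty$, $\P(\Gamma|\F_n)\to1$ almost surely on $\Gamma$.

\medskip\noindent\underline{Step 1: a trapped trajectory satisfies $F_n=O(T_n)$.}
For $N\ge N_0$, let $\Gamma_N$ be the event that $\theta_n\to0$ and $|\theta_j|\le R$ for all $j\ge N$. Fix $n\ge N$ and $K\ge1$, and suppose that $F_n\ge KT_n$. Define $\tau_0=n$ and
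$$
\tau_{i+1}=\inf\{l>\tau_i:\ F_l\notin(F_{\tau_i}/2,\,2F_{\tau_i})\}.
$$
On $\Gamma_N$ we have $F_l\to0$, so there is a first $i$ for which this exit is downwards. For this $i$, we have $A:=F_{\tau_i}\ge2^iKT_n$, and \eqref{key} gives
$$
W_{\tau_i}+\sum_{\tau_i\le j<\tau_{i+1}}v_{j+1}\1_{|\theta_j|\le R}\ge A/2 .
$$
For each fixed $i$, on $\{\tau_i<\infty,\ A\ge2^iKT_n\}$, Proposition \ref{energy}, Markov's inequality and \eqref{cond} bound the probability of this inequality, given $\F_{\tau_i}$, by
$$
C\big(T_n/A+\rho_n^2A^{a-1}\big)\lesssim(2^iK)^{a-1}.
$$
We sum over $i$ and fix $K$ large. Then $\P(\Gamma_N|\F_n)\le1/2$ on $\{F_n\ge KT_n\}$. By L\'evy's law, $F_n<KT_n$ for all large $n$, almost surely on $\Gamma_N$.

It is therefore enough to show that, for each $N\ge N_0$, the following event is negligible:
$$
\Gamma=\{\theta_n\to0,\ w_n\to0\}\cap\bigcap_{j\ge N}\{|\theta_j|\le R,\ |w_j|\le1,\ F_j\le KT_j\}.
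$$

\noindent\underline{Step 2: a trapped trajectory satisfies $|\theta_n|=O(\rho_n)$.}
Let $n\ge N$ and let $l\to\infty$ in \eqref{key}. On $\Gamma$, the difference $f(\theta_n)-f(\theta_l)$ tends to $-F_n\le0$, so
$$
\frac14\sum_{j\ge n}e_j\le W_n+\sum_{j\ge n}v_{j+1}\1_{|\theta_j|\le R,\,F_j\le KT_j}.
$$
The last sum has conditional mean at most $C\rho_n^2T_n^a\lesssim T_n$. Hence
$$
\P\Big(\Gamma,\ \sum_{j\ge n}e_j\ge xT_n\,\Big|\,\F_n\Big)\lesssim\frac1x,
\qquad\text{and so}\qquad
\E\Big[\1_\Gamma\Big(\sum_{j\ge n}e_j\Big)^{1/2}\Big|\F_n\Big]\lesssim\sqrt{T_n}.
$$
On $\Gamma$ we have $e_j\asymp\gamma_j|\nabla f(\theta_j)|^2$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{length}
\E\Big[\1_\Gamma\sum_{j=n}^{2n-1}\gamma_{j+1}|\nabla f(\theta_j)|\,\Big|\,\F_n\Big]\lesssim\sqrt{n\gamma_nT_n}\asymp\rho_n .
\end{equation}
On $\Gamma$ we also have $\theta_n=\sum_{j\ge n}\gamma_{j+1}P_jg_{j+1}$. The martingale part of this series has conditional $L^2$ norm at most $C\rho_n$. For the drift part we use \eqref{length} and $\sum_i\rho_{2^in}\lesssim\rho_n$. We obtain $|\theta_n|\,\P(\Gamma|\F_n)\lesssim\rho_n$. By L\'evy's law, there is a deterministic $M$ such that, almost surely on $\Gamma$, the vector $Y_n=\theta_n/\rho_n$ satisfies $|Y_n|\le M$ for all large $n$.

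\medskip\noindent\underline{Step 3: the sequence $(Y_n)$ cannot stay bounded.}
For $A\ge1$, choose a smooth convex radial function $\psi$ with bounded derivatives of orders one to three, such that $\psi(y)=e^{A|y|^2}$ for $|y|\le M+1$. Set
$$
b_n=\frac{\gamma_{n+1}}{\rho_n}P_n\nabla F(\theta_n),\qquad
\eta_{n+1}=-\frac{\gamma_{n+1}\sigma_{n+1}}{\rho_n}P_n\zeta_{n+1}.
$$
Since $(\rho_n)$ decreases, $|Y_{n+1}|\ge|Y_n+b_n+\eta_{n+1}|$. By convexity,
$$
\psi(Y_{n+1})\ge\psi(Y_n+\eta_{n+1})+\langle\nabla\psi(Y_n),b_n\rangle-C_A|\eta_{n+1}||b_n| .
$$
Suppose that $|Y_n|\le M$, $|\theta_n|\le R$ and $|w_n|\le1$. Below, $c$ and $C$ do not depend on $A$. Taylor's formula and $\He$ give
$$
\E[\psi(Y_n+\eta_{n+1})|\F_n]\ge\psi(Y_n)+\frac cn\psi(Y_n)\big(A+A^2|Y_n|^2\big)-C_An^{-3/2}.
$$
By \eqref{cond}, $\gamma_n\rho_n^{2a/(1-a)}\lesssim1/n$. Using \eqref{radial} and $|P_n-\varepsilon^{-1/2}I|\lesssim|w_n|$, we get
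$$
\langle\nabla\psi(Y_n),b_n\rangle\ge-\frac{CA}{n}\psi(Y_n)|Y_n|^2-C_A|w_n||b_n| .
$$
Fix $A\ge\max(1,C/c)$. Almost surely on $\Gamma$, for all large $n$,
\begin{equation}\label{sub}
\psi(Y_{n+1})-\psi(Y_n)\ge\frac cn+\mu_{n+1}-C_An^{-3/2}-C_A(|w_n|+|\eta_{n+1}|)|b_n|,
\end{equation}
where $\mu_{n+1}=\psi(Y_n+\eta_{n+1})-\E[\psi(Y_n+\eta_{n+1})|\F_n]$.

We have $\E\mu_n^2\lesssim1/n$, so $\sum_{n\le l}\mu_n=o(\log l)$ almost surely, by the martingale strong law. Next, $\eta_n\to0$ almost surely because $\sum\E|\eta_n|^4<\infty$. Finally, \eqref{length} gives $\E[\1_\Gamma\sum_{N\le n\le l}|b_n|]\lesssim\log l$. By Fatou's lemma, almost surely on $\Gamma$ there is a subsequence of values of $l$ along which $\sum_{n\le l}|b_n|=O(\log l)$. Along it, the sum of the last terms in \eqref{sub} is $o(\log l)$, and so $\psi(Y_l)\to\infty$. This contradicts Step 2 unless $\P(\Gamma)=0$. \qed

\section{Convergence to a local maximum}\label{s4}

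We work under the assumptions of Theorem \ref{th2}, which force $\beta<1$ and $d\ge2$. Set $\delta=(1-\beta)/2$. Choose $K>k$, and then $\alpha\in(0,1)$, such that
\begin{equation}\label{param}
(1-2/K)(\beta+2s)<1-\beta,\qquad k(1+\alpha)<K,\qquad 4\alpha(\beta+2s)<K\delta .
\end{equation}
For $x\ne0$, let $\omega=x/|x|$ and $\Phi(x)=x|x|^{-1-\alpha}$. Then $D\Phi(x)=|x|^{-1-\alpha}J(\omega)$, where the matrix $J(\omega)=I-(1+\alpha)\omega\omega^\top$ is symmetric and invertible.

\subsection{A periodic ratchet}

We call \emph{pattern} a real trigonometric polynomial $u(\omega,y)=\sum_{\nu\in\mathbb Z^d}\hat u_\nu(\omega)e^{i\langle\nu,y\rangle}$ whose finitely many nonzero coefficients are smooth functions of $\omega\in\mathcal S^{d-1}$. We write
$$
\partial=J(\omega)\nabla_y,\qquad\mathcal A=\langle\partial,\Sigma\partial\rangle,\qquad Q(\xi)=\langle\xi,\Sigma\xi\rangle .
$$
The operator $\mathcal A$ multiplies $\hat u_\nu$ by $-Q(J(\omega)\nu)$. It is thus invertible on the patterns with zero mean in $y$.

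\begin{proposition}\label{ratchet}
There are patterns $V,\chi_1,\chi_2,\chi_3$ such that, for every $\lambda\in\R$, the function $\chi=\lambda\chi_1+\lambda^2\chi_2+\lambda^3\chi_3$ satisfies
\begin{equation}\label{cell}
\lambda\langle\partial V,\omega+\partial\chi\rangle+\mathcal A\chi=-\lambda^3+\lambda^4\langle\partial V,\partial\chi_3\rangle .
\end{equation}
\end{proposition}

\begin{proof}
\underline{$\bullet$ Reduction to a cubic form.}
Given a pattern $V$ with zero mean, solve $\mathcal A\chi_1=-\langle\omega,\partial V\rangle$. With $\xi=J(\omega)\nu$, the coefficients of $\chi_1$ are $i\langle\omega,\xi\rangle\hat V_\nu/Q(\xi)$. The mean of $\langle\partial V,\partial\chi_1\rangle$ is
$$
\sum_{\nu\neq0}i\,\frac{|\xi|^2\langle\omega,\xi\rangle}{Q(\xi)}|\hat V_\nu|^2=0,
$$
because the summand is odd. We can thus solve $\mathcal A\chi_2=-\langle\partial V,\partial\chi_1\rangle$. The mean of $\langle\partial V,\partial\chi_2\rangle$ is then
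\begin{equation}\label{cubic}
-i\sum_{\nu_1+\nu_2+\nu_3=0}\frac{|\xi_3|^2\langle\xi_1,\xi_2\rangle\langle\omega,\xi_1\rangle}{Q(\xi_1)Q(\xi_3)}\hat V_{\nu_1}\hat V_{\nu_2}\hat V_{\nu_3},
\end{equation}
the sum being over nonzero frequencies. It suffices to find $V$ for which \eqref{cubic} equals $-1$ for all $\omega$. Indeed, we can then solve $\mathcal A\chi_3=-1-\langle\partial V,\partial\chi_2\rangle$, and \eqref{cell} follows.

\underline{$\bullet$ Contribution of three waves.}
We call \emph{triad} a triple of vectors that sum to zero and span a plane. For a triad we define
$$
\Omega(\xi_1,\xi_2,\xi_3)=\sum_{(a,b,c)}\frac{|\xi_c|^2\langle\xi_a,\xi_b\rangle}{Q(\xi_a)Q(\xi_c)}\,\xi_a ,
$$
where the sum runs over the six permutations of $(1,2,3)$. This map is continuous, odd and homogeneous of degree one. For an integer triad $(\nu_1,\nu_2,\nu_3)$, consider
\begin{equation}\label{three}
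2\cos\langle\nu_1,y\rangle+2\cos\langle\nu_2,y\rangle+A(\omega)\sin\langle\nu_3,y\rangle .
\end{equation}
The only triples of its frequencies that sum to zero are the permutations of $\pm(\nu_1,\nu_2,\nu_3)$. For this pattern, \eqref{cubic} is therefore equal to $-A(\omega)G(\omega)$, where
$$
G(\omega)=\big\langle\omega,\Omega\big(J(\omega)\nu_1,J(\omega)\nu_2,J(\omega)\nu_3\big)\big\rangle .
$$

\underline{$\bullet$ Use of the anisotropy.}
Let $(u,v)$ be orthonormal, and take $\xi_1=u$ and $\xi_{2,3}=-\frac12u\pm\frac{\sqrt3}2v$. With $Q_a=Q(\xi_a)$, we find
$$
2Q_1Q_2Q_3\,\Omega=\sum_aQ_a\xi_a=\tfrac34\big(Q(u)-Q(v)\big)u-\tfrac32\langle u,\Sigma v\rangle v .
$$
Suppose that some $\omega$ is orthogonal to all these vectors. Taking $v=\omega$ shows that $\omega$ is an eigenvector of $\Sigma$. Taking $u=\omega$ shows that $Q(v)=Q(\omega)$ for every unit $v\perp\omega$. Then $\Sigma$ is a multiple of $I$, which is excluded.

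By rational approximation and homogeneity, each $\omega$ thus admits an integer triad with $G(\omega)\ne0$. By compactness, there are finitely many integer triads whose functions $G_1,\dots,G_m$ have no common zero. We multiply these triads by rapidly increasing integers. This preserves the last property, makes all frequencies distinct, and ensures that three frequencies with zero sum come from a single triad. Let $V$ be the sum of the corresponding patterns \eqref{three}, with $A_l=G_l/\sum_jG_j^2$. Then \eqref{cubic} equals $-\sum_lA_lG_l=-1$.
\end{proof}

\subsection{Preliminary estimates}

\paragraph{The objective.}
Let $C_0=1+\sup|V|$, and define $F(0)=0$ and
$$
F(x)=|x|^K\big(C_0+V(\omega,\Phi(x))\big).
$$
For a large constant $C_1$, choose $f\ge1$, smooth outside $0$, equal to $C_1-F$ for $|x|\le1$ and to $|x|^2$ for $|x|\ge2$. On the unit ball we have $F\asymp|x|^K$, so $0$ is a strict local maximum. We also have there
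\begin{equation}\label{gradF}
|D^iF(x)|\lesssim|x|^{K-i(1+\alpha)}\quad(i\ge1),\qquad\nabla F(x)=|x|^{K-1-\alpha}\big(\partial V+O(|x|^\alpha)\big).
\end{equation}
Since $K>k(1+\alpha)$, interpolating the first bound on dyadic annuli gives $f\in\mathcal H^k\cap C^2$. It also gives $|D^2F|\lesssim F^{1-2/k}$ on the unit ball. Hence $\Hf$ and $\Hm{1-2/k}$ hold.

\paragraph{The Lyapunov function.}
Choose $\lambda_0\in(0,1)$ such that the right-hand side of \eqref{cell} is at most $-\lambda^3/2$ for $0\le\lambda\le\lambda_0$. Set
$$
R_n=(\lambda_0T_n)^{1/K},\qquad\eta=\frac{\alpha}{6K},
$$
and fix $\ell\ge4$ such that $\sum_nR_n^{\ell\eta}<\infty$. We define $\Psi_n(0)=0$ and
$$
\Psi_n(x)=|x|^\ell+\ell|x|^{\ell+\alpha}\chi(\omega,\Phi(x),\lambda),\qquad\text{with }\lambda=|x|^K/T_n .
$$
For $n$ large and $0<|x|\le3R_n$, the variable $\lambda$ is bounded and
\begin{equation}\label{psib}
\tfrac12|x|^\ell\le\Psi_n\le2|x|^\ell,\qquad|\Psi_{n+1}-\Psi_n|\lesssim\frac{|x|^\ell}n,\qquad|D^i\Psi_n|\lesssim|x|^{\ell-i-\alpha(i-1)}\quad(i=1,2,3).
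\end{equation}
Indeed, differentiating in the variable $y=\Phi(x)$ costs a factor $|x|^{-1-\alpha}$, while any other differentiation costs $|x|^{-1}$. Keeping the leading terms, we get
$$
\nabla\Psi_n=\ell|x|^{\ell-1}\big(\omega+\partial\chi+O(|x|^\alpha)\big),\qquad
\mathrm{tr}(\Sigma D^2\Psi_n)=\ell|x|^{\ell-2-\alpha}\big(\mathcal A\chi+O(|x|^\alpha)\big).
$$
With \eqref{cell} and \eqref{gradF}, this gives, for $0<|x|\le R_n$,
\begin{equation}\label{gen}
\langle\nabla F,\nabla\Psi_n\rangle+T_n\mathrm{tr}(\Sigma D^2\Psi_n)\le\ell T_n|x|^{\ell-2}\big(C-\tfrac12\lambda^3|x|^{-\alpha}\big).
\end{equation}

\subsection{End of the proof of Theorem \ref{th2}}

\noindent\underline{Step 1: reaching the trap.}
Let $N$ be large. If $\zeta_1$ takes the value for which $\theta_1=0$, and $\zeta_2=\dots=\zeta_N=0$, then $\theta_N=0$ and $|w_N|=O(e^{-cN^{1-\beta}})$. By continuity and since the Gaussian law has full support, the event
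$$
\{|\theta_N|<R_N^{1+\eta},\ |w_N|<N^{-\delta}\}
$$
has positive probability. So does the independent event $\{|\zeta_n|\le\log n\text{ for all }n>N\}$. From now on we condition on both events. The variables $(\zeta_n)_{n>N}$ remain independent and centered, with bounded third moments and covariance $\Sigma+O(1/n)$.

Let $\tau=\inf\{n\ge N:|\theta_n|>R_n\}$, and let $N\le n<\tau$. Since $K>2(1+\alpha)$, we have
$$
|\nabla F(\theta_n)|^2\lesssim R_n^K\lesssim\gamma_n\sigma_n^2,\qquad\sqrt{T_n}\lesssim R_n^{1+\eta}.
$$
By \eqref{w}, $|w_{n+1}|\le(1-\gamma_{n+1}q_\infty/2)|w_n|+C\gamma_nn^{-r-2s}\log^2n$. As $r+2s>\delta$ and $n\gamma_n\to\infty$, an induction gives $|w_n|\le n^{-\delta}$ up to time $\tau$. The increment $z=\theta_{n+1}-\theta_n$ therefore satisfies
$$
|z|\lesssim\sqrt{\gamma_nT_n}\log n=o(R_n^{1+\eta}),\qquad\E[|z|^3|\F_n]\lesssim(\gamma_nT_n)^{3/2},
$$
$$
\E[z|\F_n]=h_n\big(I+O(n^{-\delta})\big)\nabla F(\theta_n),\qquad\E[zz^\top|\F_n]=2h_nT_n\big(\Sigma+O(n^{-\delta})\big).
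$$

\noindent\underline{Step 2: staying in the trap.}
Set $U_n=R_n^{-\ell}\Psi_n(\theta_n)$. Let $N\le n<\tau$ and $x=\theta_n$. If $|x|<R_n^{1+\eta}$, then $|\theta_{n+1}|\le2R_n^{1+\eta}$, and so $U_{n+1}\lesssim R_n^{\ell\eta}$.

Suppose now that $R_n^{1+\eta}\le|x|\le R_n$. Then $|z|\le|x|/2$, and
$$
\lambda^3|x|^{-\alpha}\ge\lambda_0^3R_n^{3K\eta-\alpha}=\lambda_0^3R_n^{-\alpha/2}.
$$
A second order Taylor expansion, together with \eqref{psib}, \eqref{gen} and Step 1, gives
$$
\frac{R_n^\ell\,\E[U_{n+1}-U_n|\F_n]}{h_nT_n|x|^{\ell-2}}\le-cR_n^{-\alpha/2}+C\Big(1+\frac{n^{-\delta}}{|x|^{\alpha}}+\frac{\sqrt{\gamma_nT_n}}{|x|^{1+2\alpha}}+\frac{|x|^2}{n\gamma_nT_n}\Big).
$$
The three fractions come from the errors in the first two moments of $z$, from the Taylor remainder, and from the time dependence of $R_n^{-\ell}\Psi_n$. We have $\sqrt{T_n}\lesssim|x|$, $\sqrt{\gamma_n}\lesssim n^{-\delta}$ and $|x|\ge R_n^2$, so the first two fractions are $O(n^{-\delta}R_n^{-4\alpha})$. The third is $O\big(1/(n\gamma_nT_n^{1-2/K})\big)$. All three tend to $0$ by \eqref{param}. The right-hand side is thus negative for $N$ large.

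In both cases, $\E[U_{n+1}|\F_n]\le U_n+CR_n^{\ell\eta}$, where $C$ does not depend on $N$. On $\{\tau<\infty\}$ we have $R_\tau<|\theta_\tau|\le3R_\tau$, so $U_\tau\ge1/2$. The stopped process is nonnegative, and optional stopping yields
$$
\tfrac12\P(\tau<\infty)\le2R_N^{\ell\eta}+C\sum_{n\ge N}R_n^{\ell\eta}.
$$
This is less than $1/4$ for $N$ large. On $\{\tau=\infty\}$ we have $|\theta_n|\le R_n\to0$. \qed

\begin{remark}\label{rem}
The function $f$ is positive and coercive, and $|\nabla f|^2\lesssim f$. The only other requirement on $f$ in \cite{GG} is that the critical points on each level set form a locally finite set. Morse functions are dense in the strong Whitney topology on $\R^d\setminus\{0\}$ \cite[Chapter 6, Theorem 1.2]{Hir}. We can thus make $f$ Morse outside $0$ by adding a function whose derivatives of order at most $K+1$ are bounded by $\frac12\min(|x|^K,e^{-|x|})$. This preserves every estimate used above. The requirement then holds, because $0$ is a strict local maximum.
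\end{remark}

\section{Almost sure avoidance with an isotropic noise}\label{s5}

We work under the assumptions of Theorem \ref{th3}. We first prove a stronger statement for the diffusion \eqref{sde}, and then transfer it to the algorithm.

\subsection{The second law for the diffusion}

Write $x_n=X_{t_n}$ and $\kappa_n=1/T_n$. Let $\mathcal G$ be the set of paths such that $\mathrm{dist}(x_n,\mathcal K)\to0$, the sequence $f(x_n)$ has a limit $f_\infty$, and
$$
\sum_n(\kappa_n-\kappa_{n-1})\big(f(x_n)-f_\infty\big)_+<\infty .
$$

\begin{proposition}\label{second}
The solution of \eqref{sde} belongs to $\mathcal G$ with probability zero.
\end{proposition}

\begin{proof}
Let $\Pi_j$ be the transition kernel from $x_j$ to $x_{j+1}$. For Borel $\varphi\ge0$,
\begin{equation}\label{gibbs}
\int e^{-\kappa_jf}\,\Pi_j\varphi\,dx\le\int e^{-\kappa_jf}\varphi\,dx .
\end{equation}
For smooth $f$, this is the classical invariance of the Gibbs measure, which need not be finite. Under $\Hf$ it follows by mollification and Fatou's lemma.

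Let $\mathbb M$ be the $\sigma$-finite law of $(x_n)_{n\ge1}$ when $x_1$ is distributed according to Lebesgue measure. Since $X_{t_1}$ has a density, it suffices to show that $\mathbb M(\mathcal G)=0$. Define
$$
S_l=\sum_{j=1}^{l-1}\kappa_j\big(f(x_{j+1})-f(x_j)\big).
$$
Applying \eqref{gibbs} to $e^{\kappa_jf}\varphi$, we obtain by induction the Jarzynski-type bound
\begin{equation}\label{jar}
\int e^{S_l}\varphi(x_l)\,d\mathbb M\le\int\varphi\,dx .
\end{equation}

On $\mathcal G$, set $F_l=f_\infty-f(x_l)$ and $I_l=\kappa_1F_1+\sum_{j=2}^l(\kappa_j-\kappa_{j-1})F_j$. Summation by parts gives $S_l=I_l-\kappa_lF_l$, and hence
$$
T_{l-1}I_{l-1}-T_lI_l=(T_{l-1}-T_l)S_l .
$$
Since $F_l\to0$, Ces\`aro's lemma gives $T_lI_l\to0$. Fix $n$. The weights $\pi_l=(T_{l-1}-T_l)/T_n$, $l>n$, are positive and sum to one, and
$$
\sum_{l>n}\pi_lS_l=I_n .
$$
By definition, $\mathcal G$ is the union over $M\in\mathbb N$ of the sets $\mathcal G_M=\mathcal G\cap\{\inf_nI_n\ge-M\}$. On $\mathcal G_M$, the inequality $e^S\ge e^{-M}(1+S+M)$ yields $\sum_{l>n}\pi_le^{S_l}\ge e^{-M}$. For any open set $O\supset\mathcal K$, \eqref{jar} then gives
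$$
\mathbb M\big(\mathcal G_M\cap\{x_l\in O\text{ for all }l>n\}\big)\le e^M\,\mathrm{Leb}(O).
$$
These sets increase to $\mathcal G_M$ as $n\to\infty$, and $\mathrm{Leb}(O)$ can be made arbitrarily small. Hence $\mathbb M(\mathcal G_M)=0$.
\end{proof}

\subsection{Preliminary estimates}

From now on, the constants in $O(\cdot)$ may be random.

\begin{proposition}\label{est}
Almost surely on $\mathcal E$,
$$
|w_n|=o(n^{\beta-1})\qquad\text{and}\qquad\sum_nn^{2\beta-2}\,\frac{\gamma_n|\nabla f(\theta_n)|^2}{T_n}<\infty .
$$
\end{proposition}

\begin{proof}
On $\mathcal E$, the sequence $(\theta_n)$ is bounded, and so is $(w_n)$ by \eqref{w}. We use Proposition \ref{energy} $i)$ and $ii)$. We have $\P(W_n\ge\rho_n^2)\lesssim n^{\beta-1}$. The sum $\sum_{j>n}v_j$ has mean at most $C\rho_n^2$ and variance at most $C\rho_n^4/n$. By the Borel--Cantelli lemma, both $W_n$ and this sum are $O(\rho_n^2)$ along the powers of two. Let $l\to\infty$ in \eqref{key} and use $f(\theta_n)\le f_\infty$. We get
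$$
\sum_{j\ge n}\gamma_j|\nabla f(\theta_j)|^2=O(\rho_n^2),
$$
first along the powers of two, and then for all $n$ by monotonicity.

The terms with indices between $n$ and $2n$ in the series of the statement thus add up to $O(n^{2\beta-2}\rho_n^2/T_n)=O(n^{\beta-1})$. The series therefore converges. Next, $|\zeta_n|=O(\log n)$ almost surely. Iterating \eqref{w} from $\lceil n/2\rceil$ to $n$ gives
$$
|w_n|=O\big(e^{-cn^{1-\beta}}+n^{-r}\rho_n^2+n^{-r-2s}\log^2n\big).
$$
This is $o(n^{\beta-1})$, because $\rho_n^2\lesssim n^{-2s}$ and $r+2s>1-\beta$.
\end{proof}

We also need Zaitsev's strong approximation theorem \cite{Zai}, recalled as Theorem 2 and Corollary 1 in \cite{Zai2}. It applies to independent centered vectors with covariance $I$ whose laws belong to a common class $\mathcal A_d(\tau)$. The uniform exponential moment in $\Hi$ ensures this \cite[Section 3]{Zai2}. The theorem provides a constant $C$ with the following property. Any $m$ consecutive vectors $\zeta_{n+1},\dots,\zeta_{n+m}$ can be coupled with i.i.d.\ standard Gaussian vectors $Z_{n+1},\dots,Z_{n+m}$ so that
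\begin{equation}\label{kmt}
\P\Big(\max_{l\le m}\Big|\sum_{j=1}^l(\zeta_{n+j}-Z_{n+j})\Big|\ge C\log(em)+x\Big)\le e^{-x/C}\qquad(x\ge0).
\end{equation}

\subsection{End of the proof of Theorem \ref{th3}}

\noindent\underline{Step 1: coupling on blocks.}
Let $n_0=0$ and $n_{i+1}=\min\{n:t_n\ge t_{n_i}+1\}$. The block $\mathcal B_i=\{n_i,\dots,n_{i+1}-1\}$ has size of order $1/\gamma_{n_i}=o(n_i)$. The sequences $\gamma_n$, $\sigma_n$ and $T_n$ thus vary by bounded factors over two consecutive blocks.

We apply \eqref{kmt} to $(\zeta_{n+1})_{n\in\mathcal B_i}$, independently for different blocks. This does not change the law of the algorithm. Using independent Brownian bridges, we then build a Brownian motion with $B_{t_{n+1}}-B_{t_n}=-\sqrt{h_n}Z_{n+1}$.

Let $X^i$ solve the equation in \eqref{sde} on $[t_{n_i},t_{n_{i+1}}]$, starting from $\theta_{n_i}$, and set
$$
D_i=\max_{n_i\le n\le n_{i+1}}|X^i_{t_n}-\theta_n| .
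$$
We claim that
\begin{equation}\label{claim}
\sum_iD_i^2/T_{n_i}<\infty\qquad\text{almost surely on }\mathcal E .
\end{equation}
Let $E_n=I-\sqrt\varepsilon P_n$, so that $|E_n|\lesssim|w_n|$. For $n\in\mathcal B_i$, the increment of $X^i_{t_n}-\theta_n$ is the sum of $-h_n\big(\nabla f(X^i_{t_n})-\nabla f(\theta_n)\big)$ and of four errors:
$$
h_n\sigma_{n+1}(\zeta_{n+1}-Z_{n+1})-\int_{t_n}^{t_{n+1}}\!\big(\nabla f(X^i_t)-\nabla f(X^i_{t_n})\big)dt-h_nE_n\nabla f(\theta_n)-h_n\sigma_{n+1}E_n\zeta_{n+1}.
$$
By Gronwall's lemma, $D_i$ is at most a constant times the largest partial sum of these errors over the block. Set $G_i=\sum_{n\in\mathcal B_i}h_n|\nabla f(\theta_n)|^2$. We bound the four partial sums almost surely on $\mathcal E$, for large $i$.
\begin{itemize}
\item The first is $O(\gamma_{n_i}\sigma_{n_i}\log n_i)$, by \eqref{kmt}, the Borel--Cantelli lemma and summation by parts.
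\item The oscillation of $B$ on $[t_n,t_{n+1}]$ is $O(\sqrt{h_n}\log n)$. That of $X^i$ is therefore $O(h_n|\nabla f(X^i_{t_n})|+h_n\sigma_n\log n)$. The second partial sum is thus $O\big(\gamma_{n_i}(\sqrt{G_i}+D_i+\sigma_{n_i}\log n_i)\big)$.
\item The third is $O(n_i^{\beta-1}\sqrt{G_i})$, by Proposition \ref{est}.
\item In the fourth, Proposition \ref{est} allows us to replace $E_n$ by $E_n\1_{|w_n|\le n^{\beta-1}}$. Let $N_i$ be the maximal norm of the resulting martingale over the block. Doob's inequality gives $\E N_i^2\lesssim n_i^{2\beta-2}T_{n_i}$.
\end{itemize}
The term $\gamma_{n_i}D_i$ can be absorbed, and $\gamma_n\lesssim n^{\beta-1}$. Hence
$$
\frac{D_i^2}{T_{n_i}}=O\Big(\gamma_{n_i}\log^2n_i+n_i^{2\beta-2}\frac{G_i}{T_{n_i}}+\frac{N_i^2}{T_{n_i}}\Big).
$$
The sum over $i$ of the first term is of order $\sum_n\gamma_n^2\log^2n<\infty$. The second term is summable by Proposition \ref{est}. The sum of the third has mean at most $C\sum_n\gamma_nn^{2\beta-2}<\infty$. This proves \eqref{claim}.

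\medskip\noindent\underline{Step 2: gluing the blocks.}
Let $\Delta_0=0$ and $\Delta_i=X^{i-1}_{t_{n_i}}-\theta_{n_i}$, so that $|\Delta_i|\le D_{i-1}$. We define a continuous process by
$$
\widetilde X_t=X^i_t+\frac{t_{n_{i+1}}-t}{t_{n_{i+1}}-t_{n_i}}\,\Delta_i,\qquad t\in[t_{n_i},t_{n_{i+1}}].
$$
Consider the filtration generated, at time $t$, by $(B_u)_{u\le t}$ and by all the variables of the blocks completed by time $t$. The blocks are independent, so $B$ is a Brownian motion in this filtration. The process $\widetilde X$ is adapted. It solves \eqref{sde} with an additional adapted drift $u_t$, and $|u_t|\le(L+1)|\Delta_i|$ on the $i$-th block. By \eqref{claim},
$$
\mathcal J:=\sum_n\frac1{T_n}\int_{t_n}^{t_{n+1}}|u_t|^2dt<\infty\qquad\text{almost surely on }\mathcal E .
$$
Given $M$, switch off the additional drift when this integral reaches $M$. By Novikov's criterion and Girsanov's theorem, the law of the resulting process on $[0,\infty)$ is equivalent to that of \eqref{sde}. This process coincides with $\widetilde X$ on $\{\mathcal J<M\}$. Applying Proposition \ref{second} and letting $M\to\infty$, we obtain
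\begin{equation}\label{null}
\P\big(\mathcal E\cap\{\widetilde X\in\mathcal G\}\big)=0 .
\end{equation}

\noindent\underline{Step 3: conclusion.}
Let $d_n=|\widetilde X_{t_n}-\theta_n|$, so that $d_n\le D_i+D_{i-1}$ for $n\in\mathcal B_i$. Almost surely on $\mathcal E$, \eqref{claim} gives $d_n\to0$ and $\sum_n\gamma_nd_n^2/T_n<\infty$. Therefore $\mathrm{dist}(\widetilde X_{t_n},\mathcal K)\to0$ and $f(\widetilde X_{t_n})\to f_\infty$. For large $n$,
$$
(\kappa_n-\kappa_{n-1})\big(f(\widetilde X_{t_n})-f_\infty\big)_+\lesssim\frac{|\nabla f(\theta_n)|d_n+d_n^2}{nT_n}\lesssim\frac{\gamma_nd_n^2}{T_n}+n^{2\beta-2}\frac{\gamma_n|\nabla f(\theta_n)|^2}{T_n}.
$$
This is summable by Proposition \ref{est}. Hence $\widetilde X\in\mathcal G$ almost surely on $\mathcal E$, and \eqref{null} gives $\P(\mathcal E)=0$.

Finally, suppose that $(\theta_n)$ converges to a point of $\mathcal M$ with positive probability. By inner regularity, the same holds for a compact subset $\mathcal K$ of $\mathcal M$. The points of $\mathcal K$ are local maxima, so this event is contained in $\mathcal E$, which is a contradiction. \qed

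\begin{thebibliography}{99}
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. arXiv:2012.04002.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem{BD} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem{CKYG} F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
\bibitem{Dal} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B} 79, 2017.
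\bibitem{DS} L. Dubins and L. Savage. A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Natl. Acad. Sci. USA} 53, 1965.
\bibitem{FR} R. Filliger and P. Reimann. Brownian gyrator: a minimal heat engine on the nanoscale. \emph{Phys. Rev. Lett.} 99, 2007.
\bibitem{GG} S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithm in non-convex landscape. arXiv:2012.05640.
\bibitem{Gla} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 1963.
\bibitem{Hir} M. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{MHKC} P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.
\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
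\bibitem{Pem} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem{QMMZ} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001.
\bibitem{RT} O. Raimond and P. Tarr\`es. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
\bibitem{Rei} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.
\bibitem{Tar} P. Tarr\`es. Pi\`eges r\'epulsifs. \emph{C. R. Acad. Sci. Paris S\'er. I} 330, 2000.
\bibitem{TGHSS} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{Zai} A. Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Statist.} 2, 1998.
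\bibitem{Zai2} A. Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. arXiv:math/0304373.
\bibitem{ZLSU} L. Ziyin, B. Li, J. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.
\end{thebibliography}
\end{document}
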